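# Universal Online Learning for Every Loss Class with One Gradient per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal algorithms for online convex optimization attain the minimax regret for convex, exp-concave and strongly convex losses without being told which class they face. We extend this guarantee from three classes to all classes. Let $\mathcal F$ be any class of Lipschitz convex losses on a $d$-dimensional convex body. Let $M$ be the $T$-round minimax regret of a learner who knows $\mathcal F$ and observes entire loss functions. We give one efficient randomized algorithm that knows nothing about $\mathcal F$, observes only a subgradient at its own decision, and has regret
$$O\Big(\frac{\Lambda}{\ln\Lambda}\,M\ln(2+M)+\Lambda^2\Big),\qquad \Lambda=d\ln T .$$
The factor $\ln(2+M)$ disappears if the number $M$ is known. The remaining factor $\Lambda/\ln\Lambda$ is necessary, even with full information. The same algorithm has regret $\widetilde O(\sqrt{dV_T}+d^2)$, where $V_T$ is the gradient variation, with no smoothness assumption.

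## 1 Introduction

In online convex optimization (OCO), a learner picks a point $x_t$ from a convex body $\mathcal X\subset\mathbb R^d$ in each of $T$ rounds and pays $f_t(x_t)$ for a convex loss $f_t$. Its performance is measured by the regret
$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^T f_t(u).$$
The best rate depends on the class of losses. It is $\sqrt T$ for convex losses (Zinkevich, 2003), $d\log T$ for exp-concave losses and $\log T$ for strongly convex losses (Hazan et al., 2007). Yan et al. (2023) distinguish two levels of adaptivity: to the unknown class, and to the difficulty of the sequence within that class. We discuss them in turn.

### 1.1 High Level: Adapting to an Unknown Class

MetaGrad (van Erven and Koolen, 2016) and its successors (Wang et al., 2019; Zhang et al., 2022) lead to a single algorithm with all three rates. Yang et al. (2026) recently obtained these rates without an ensemble.

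Many classes have rates that these three do not explain. Uniformly convex losses give intermediate rates. Linear losses on a ball allow logarithmic regret when the average gradient stays away from zero, although they have no curvature (Huang et al., 2017). Universal algorithms are known to exploit some of this structure on stochastic data (Koolen et al., 2016; Tsuchiya and Ito, 2024). Each such guarantee starts from a condition specified in advance.

The general question is whether one algorithm can be nearly minimax optimal for *every* class. It is hardest in the usual feedback model, where the learner sees one gradient per round. The property that makes a class easy may concern points that the learner never visits. To our knowledge, it was not known whether one gradient per round suffices for an arbitrary class even when the class is given.

### 1.2 Low Level: Adapting to an Easy Sequence

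Two standard measures of difficulty are the gradient variation (Chiang et al., 2012) and, for nonnegative losses, the small loss:
$$V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2,\qquad F_T=\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$
Yan et al. (2023) replaced $T$ by $V_T$ in the three classical rates, losing a logarithm in the convex case. Yan et al. (2024) and Zhao et al. (2025) removed that logarithm. These results assume smooth losses.

### 1.3 Our Contributions and Techniques

Write $\mathcal M_T(\mathcal F)$ for the minimax regret of a learner who knows the class $\mathcal F$ and has full information. We prove three results.

- One algorithm, using one subgradient per round and no function values, has regret $\widetilde O(d\,\mathcal M_T(\mathcal F)+d^2)$ for every class $\mathcal F$ simultaneously (Theorem 2).
- The same run has regret $\widetilde O(\sqrt{d\min\{V_T,F_T\}}+d^2)$, even for nonsmooth losses (Corollary 1).
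- Not knowing the class costs a factor $\Omega(\Lambda/\ln\Lambda)$, even with full information (Theorem 3). The algorithm matches this factor when it is told the rate, and is within one logarithm of it otherwise.

In fixed dimension, therefore, neither knowledge of the class nor feedback beyond one gradient can improve the regret of any class by more than polylogarithmic factors.

**Table 1.** Universal algorithms that use one gradient per round.

| Work | Classes covered against an adversary | Variation bound for convex losses |
|---|---|---|
| Wang et al. (2019); Yang et al. (2026) | the three classical classes | none |
| Yan et al. (2023) | the three classical classes | $O(\sqrt{V_T\log V_T})$, smooth losses |
| Yan et al. (2024); Zhao et al. (2025) | the three classical classes | $O(\sqrt{V_T})$, smooth losses |
| This paper | every class, up to $\widetilde O(d)$ and an additive $\widetilde O(d^2)$ | $\widetilde O(\sqrt{dV_T}+d^2)$, no smoothness |

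On the three classical classes, the earlier bounds remain better in their dependence on $d$ and on logarithms.

**Technical contributions.** We first show that in any class with small minimax regret, every pair of points has a *substitute* that improves on their average loss. The learner knows neither the substitute nor the relevant pair. It keeps a rarely changing *anchor* and bets on directions away from it. If these bets win little, the gradients must have small variance along the line from the anchor to the comparator. This conclusion holds up to the gap between the loss at the anchor and the observed linearization. Random probes measure that gap, and a cutting-plane method keeps it comparable to the gap at the comparator, which enters the regret with a negative sign.

Several ingredients come from earlier work.

- Substitutes are a form of mixability (Vovk, 1998). Van Erven et al. (2015) relate mixability to Bernstein conditions, and Abernethy et al. (2009) relate regret to the curvature of the minimal risk.
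- The betting view is due to Orabona and Pál (2016). Adding learners and betting on a hint come from Cutkosky (2019), and our treatment of the constraint from Cutkosky (2020).
- Yan et al. (2024) use the linearization gap as a negative term. Asgari (2026) and Yang et al. (2026) use an extra coordinate similar to ours.
- Log-concave weights for robust cutting planes appear in Paes Leme et al. (2022). Restarting on negative regret is familiar from bandit convex optimization (Bubeck et al., 2017).

**Organization.** Section 2 fixes the setting. Section 3 presents the algorithm and its guarantees, and Section 4 the lower bound. Appendix A gives applications. The remaining proofs are in Appendices B–D.

## 2 Preliminaries

Vector norms are Euclidean and $[s]_+=\max\{s,0\}$. The notation $\lesssim$ hides absolute constants, and $\widetilde O$ also hides logarithms of $d$ and $T$. The horizon $T\ge8$ is known, and $\Lambda=d\ln T\ge2$.

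**Assumption 1 (Boundedness).** The set $\mathcal X$ is compact and convex, has nonempty interior, contains $0$, and has diameter at most $1$. Each loss $f$ is convex and comes with a measurable choice of subgradients on $\mathcal X$ satisfying $\|\nabla f(x)\|\le1$.

A general diameter and gradient bound are handled by rescaling.

**Feedback.** The environment chooses $f_t$ and its subgradients. It may use the whole past, but not the learner's random draw in round $t$. The learner plays $x_t\in\mathcal X$ and observes only $\nabla f_t(x_t)$.

**Benchmark.** A *class* is any set $\mathcal F$ of losses satisfying Assumption 1. Its minimax regret is
$$\mathcal M_T(\mathcal F)=\inf_{\text{learners}}\ \sup_{f_1,\dots,f_T\in\mathcal F}\mathbb E[\mathrm{Reg}_T].$$
These learners may depend on $\mathcal F$, see all of $f_t$ after round $t$, and use unlimited computation.

**A brief review of the usual analysis.** MetaGrad bounds the linearized regret in terms of $\sum_t\langle\nabla f_t(x_t),x_t-u\rangle^2$, and exp-concavity cancels this sum. For a general class, a small minimax regret yields a variance bound between two *fixed* points. It does not directly control a moving point $x_t$. This is why we measure variance from an anchor.

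## 3 Our Approach

Section 3.1 introduces one condition that covers both levels of adaptivity. Sections 3.2 and 3.3 describe the two parts of the algorithm, Section 3.4 combines them, and Section 3.5 states the guarantees.

### 3.1 One Condition for All Classes

For points $c,u\in\mathcal X$, let $\delta_t=f_t(c)-f_t(u)$, with $\delta_0=\delta_1$ and $\delta_{T+1}=\delta_T$. Define
$$\kappa_t(c,u)=\min\big\{\delta_t^2,\ (\delta_t-\delta_{t-1})^2+(\delta_{t+1}-\delta_t)^2\big\}.$$

**Definition 1.** Let $B\ge1$. The sequence $f_1,\dots,f_T$ is *$B$-regular* if there are numbers $\varepsilon_t\ge0$ with $\sum_t\varepsilon_t\le\Lambda B$ such that every pair $c,u\in\mathcal X$ has a substitute $z\in\mathcal X$ satisfying
$$f_t(z)\le\frac{f_t(c)+f_t(u)}2-\frac{\kappa_t(c,u)}B+\varepsilon_t\qquad\text{for all }t.\tag{3.1}$$

For exp-concave losses, the midpoint is a substitute. In general $z$ may be far from the segment between $c$ and $u$.

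**Lemma 1 (Key Lemma).** *For every class $\mathcal F$ there is a number $1\le B\lesssim1+\mathcal M_T(\mathcal F)/\ln\Lambda$ such that every sequence from $\mathcal F$ is $B$-regular. Moreover, (3.1) holds with $\delta_t^2$ in place of $\kappa_t(c,u)$ and with $\varepsilon_t=\Lambda B/T$.*

The proof is in Appendix B.1.

### 3.2 Betting Around an Anchor

In round $t$ the learner holds an anchor $c_t\in\mathcal X$ and forms a proposal $y_t\in\mathbb R^d$. Let $\hat x_t$ be the projection of $y_t$ onto $\mathcal X$. Let $n_t$ be the unit vector along $y_t-\hat x_t$, or $0$ if $y_t\in\mathcal X$. Set
$$g_t=\nabla f_t(\hat x_t)+[-\langle\nabla f_t(\hat x_t),n_t\rangle]_+\,n_t .$$
Then $\|g_t\|\le1$ and $\langle g_t,n_t\rangle\ge0$. Since $\langle n_t,u-\hat x_t\rangle\le0$ for $u\in\mathcal X$,
$$f_t(u)-f_t(\hat x_t)\ge\langle\nabla f_t(\hat x_t),u-\hat x_t\rangle\ge\langle g_t,u-y_t\rangle.\tag{3.2}$$

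Define the *winnings* $w_t$, the linear advantage $a_t$ of $u$ over the anchor, and the *gap* $D_t(u)$ by
$$w_t=\langle g_t,c_t-y_t\rangle,\qquad a_t=\langle g_t,c_t-u\rangle,\qquad D_t(u)=f_t(u)-f_t(\hat x_t)-\langle g_t,u-y_t\rangle .$$
The function $D_t$ is convex, and it is nonnegative by (3.2). The definitions give
$$\begin{aligned}
f_t(\hat x_t)-f_t(u)&=-w_t+a_t-D_t(u),\\
f_t(c_t)-f_t(\hat x_t)&=w_t+D_t(c_t),\\
f_t(c_t)-f_t(u)&=a_t+D_t(c_t)-D_t(u).
\end{aligned}\tag{3.3}$$

These quantities are defined in every round. The learner observes $g_t$ only in *main rounds*, in which it plays $\hat x_t$. An *epoch* is a block of rounds that share an anchor. The hint $g'_t$ equals $g_{t-1}$ if round $t-1$ is a main round of the same epoch, and equals $0$ otherwise.

The proposal is
$$y_t=c_t+\sum_{i=1}^3P^i_t\,\omega^i_t.\tag{3.4}$$
Here *bettor* $i$ chooses $\omega_t^i$ in a Euclidean unit ball, and $P_t^i$ is a linear map. Define $L_t:\mathbb R^{d+1}\to\mathbb R^d$ by $L_t(v,\theta)=v-\theta c_t$. For a scale $\beta$ set by the algorithm, the bettors are as follows.

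| Bettor | Parameter space | $P_t^i\omega$ | Scale $\beta_i$ | Direction it competes with |
|---|---|---|---|---|
| 1 (tracking) | $\mathbb R^{d+1}$ | $3L_t\omega$ | $\beta$ | $\theta(u-c_t)$ for $\theta\in[0,2]$ |
| 2 (substitution) | $\mathbb R^d$ | $\omega$ | $1$ | $z-(c_t+u)/2$ |
| 3 (optimism) | $\mathbb R^{(d+1)\times(d+1)}$ | $\frac12L_t\,\omega\,L_t^\top g'_t$ | $1$ | $-\frac14\langle g'_t,u-c_t\rangle(u-c_t)$ |

The third ball uses the Frobenius norm. Since $L_t$ has operator norm at most $\sqrt2$, we have $\|y_t-c_t\|\le7$. Hence $|w_t|\le7$ and $D_t\le9$.

Each bettor runs ridge regression. With $\psi(s)=s+s^2/2$,
$$\omega_t^i=\arg\min_{\|\omega\|\le1}\Big\{\tfrac12\|\omega\|^2+\sum_{r}\psi\big(\langle g_r,P_r^i\omega\rangle/\beta_i\big)\Big\},\tag{3.5}$$
where $r$ ranges over the main rounds since that bettor was last reset.

### 3.3 Moving the Anchor

We need the anchor's gap $D_t(c_t)$ to be comparable, in total, to $D_t(u)$. One gradient does not reveal it, so we estimate it by probing. Put $p=1/600$ and $q=1-2p$. The learner plays
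$$x_t=\hat x_t+s_t(c_t-\hat x_t),\qquad
s_t=\begin{cases}0&\text{with probability }q\ \text{(a main round)},\\ 1&\text{with probability }p,\\ \text{uniform on }(0,1)&\text{with probability }p.\end{cases}\tag{3.6}$$

A gradient at a uniform point of the segment gives an unbiased estimate of $f_t(c_t)-f_t(\hat x_t)$. Together with the main rounds, it therefore estimates $D_t(c_t)$. A gradient at the anchor similarly estimates $\nabla f_t(c_t)-g_t$, a subgradient of $D_t$ at $c_t$. When the estimated gap reaches a threshold, the learner makes a cut and moves the anchor.

### 3.4 Overall Algorithm

Epochs are grouped into *stages*, and the scale doubles from one stage to the next. Let $m=\lceil20\Lambda\rceil$, and let $C_1\ge1/p$ be a sufficiently large absolute constant, fixed in Appendix B.4.

> **Algorithm 1: Anchored betting**
>
> **Input:** an initial scale $\beta=\beta_0\ge m$. The default is $\beta_0=m$.
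>
> **At the start of a stage:** set $\tau=C_1\beta$, $H=m\tau$, $W=0$, and $h\equiv0$ on $\mathcal X$. Reset all bettors and start an epoch.
>
> **At the start of an epoch:** let the anchor $c$ be the mean of the density proportional to $e^{-h}$ on $\mathcal X$. Set $\widehat D=0$ and $\widehat G=0$. Reset bettor 2.
>
> **In round $t$:**
> 1. Play $x_t$ according to (3.4)–(3.6), and observe $\nabla f_t(x_t)$.
> 2. If $s_t=0$, update the bettors and set $W\leftarrow W+w_t$, $\widehat D\leftarrow\widehat D-w_t$, $\widehat G\leftarrow\widehat G-g_t$.
> 3. If $s_t=1$, set $\widehat G\leftarrow\widehat G+\frac qp\nabla f_t(x_t)$.
> 4. If $0<s_t<1$, set $\widehat D\leftarrow\widehat D+\frac qp\langle\nabla f_t(x_t),c-\hat x_t\rangle$.
> 5. If $\widehat D\ge\tau$, the epoch is *complete*. Add the function $u\mapsto[1+\langle\widehat G,u-c\rangle/\tau]_+$ to $h$.
> 6. If $W\ge H$ or the stage has $m$ complete epochs, the stage is *complete*. Double $\beta$ and start a new stage. Otherwise, if the epoch is complete, start a new epoch.

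A round needs one projection onto $\mathcal X$ and three least-squares problems over balls. Only $O(\Lambda\log T)$ anchors are ever computed, because a stage can be completed only if $\beta\lesssim T$.

Exact means are unnecessary. The proof uses only that every closed halfspace containing the anchor has mass at least $1/3$. With standard oracle access to $\mathcal X$, averaging samples from the log-concave density gives such a point with high probability in polynomial time (Lovász and Vempala, 2007).

### 3.5 Universal Regret Guarantees

The learner cannot observe its regret, so it cannot directly test whether its scale is too small. The next lemma makes a test unnecessary. Once the scale is large enough, each complete stage has negative regret that pays for the following stage.

**Lemma 2.** *There is an absolute constant $C$ such that the following holds with probability at least $1-1/T$. For every stage, every $u\in\mathcal X$, and every $B$ for which the sequence is $B$-regular,*
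$$q\sum_{t\in\text{stage}}\big(f_t(x_t)-f_t(u)\big)\le7pH+C\Lambda B-\frac H{20}\,\mathbf 1\{\text{the stage is complete}\}.$$

Summing over stages gives a bound in terms of the realized sequence.

**Theorem 1.** *Under Assumption 1, with probability at least $1-1/T$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\lesssim\Lambda\beta_0+\Lambda B\ln(2+B/\beta_0)$$
*for every $B$ such that $f_1,\dots,f_T$ is $B$-regular.*

Together with Lemma 1, this yields our main result.

**Theorem 2.** *Let $\mathcal F$ be any class, let $M=\mathcal M_T(\mathcal F)$, and suppose that all losses belong to $\mathcal F$. Each of the following holds with probability at least $1-1/T$.*

*(a) With the default $\beta_0$, which does not depend on $\mathcal F$,*
$$\mathrm{Reg}_T\lesssim\frac{\Lambda}{\ln\Lambda}\,M\ln(2+M)+\Lambda^2 .$$

*(b) If $\bar M\ge M$ and $\beta_0=m+\bar M/\ln\Lambda$, then*
$$\mathrm{Reg}_T\lesssim\frac{\Lambda}{\ln\Lambda}\,\bar M+\Lambda^2 .$$

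Since $\mathrm{Reg}_T\le T$, both bounds also hold in expectation. The event in Theorem 1 does not depend on the class, so in (a) one may take $\mathcal F=\{f_1,\dots,f_T\}$. The algorithm thus competes with the minimax regret of a learner who is given the set of realized losses in advance.

**Corollary 1.** *With the default $\beta_0$ and probability at least $1-1/T$,*
$$\mathrm{Reg}_T\lesssim\sqrt{\Lambda V_T}\,\ln(2+V_T)+\Lambda^2 .$$
*For nonnegative losses, the same bound holds with $F_T$ in place of $V_T$.*

Dimension-free variation bounds for first-order methods require smoothness (Yang et al., 2014). Corollary 1 is consistent with this because it depends on the dimension.

## 4 The Price of Universality

The factor $\Lambda/\ln\Lambda$ is unavoidable at every polynomial rate below $\sqrt T$.

**Theorem 3.** *Fix $\gamma\in(0,1/2)$ and put $\zeta=\min\{\gamma,1/2-\gamma\}/5$. There are constants $c_\gamma,C_\gamma>0$ such that the following holds for all large $T$ and all $1\le d\le T^\zeta$, with $\mathcal X$ a cube. There is a finite family of classes, each with $\mathcal M_T(\mathcal F)\le C_\gamma T^\gamma$, such that every learner has*
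$$\mathbb E[\mathrm{Reg}_T]\ge c_\gamma\frac{\Lambda}{\ln\Lambda}\,T^\gamma$$
*on some fixed sequence from one of these classes. The learner may be randomized, know the family, and observe entire loss functions.*

In this range, $\Lambda^2$ is of lower order, so Theorem 2(b) matches Theorem 3 up to constants depending on $\gamma$. For a known rate, the price of not knowing the class is therefore
$$\Theta\Big(\frac{d\log T}{\log(d\log T)}\Big),$$
with one gradient and with full information alike.

The construction in Appendix C asks the learner to predict about $d\log T$ digits of the comparator in succession. Each loss also penalizes deviations from the earlier digits. A learner who knows the class can read the digits from these penalties, and needs to hedge in only a bounded number of coordinates.

## 5 Conclusion

One gradient per round suffices to approach the minimax regret of every class of Lipschitz convex losses, with the optimal dependence on dimension in the leading factor. The same algorithm adapts to gradient variation without smoothness.

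We leave three questions open. We do not know whether the factor $\ln(2+M)$ is needed when the rate is unknown, how far the additive $\Lambda^2$ can be reduced, or whether a deterministic one-gradient algorithm can have such a guarantee.

## References

- J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.
- K. Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190, 2026.
- P. Bartlett, E. Hazan, A. Rakhlin. Adaptive online gradient descent. NIPS, 2007.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, S. Zhu. Online optimization with gradual variations. COLT, 2012.
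- A. Cutkosky. Combining online learning guarantees. COLT, 2019.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- R. Huang, T. Lattimore, A. György, C. Szepesvári. Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities. *JMLR*, 2017.
- W. Koolen, P. Grünwald, T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. NIPS, 2016.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- F. Orabona, D. Pál. Coin betting and parameter-free online learning. NIPS, 2016.
- R. Paes Leme, C. Podimata, J. Schneider. Corruption-robust contextual search through density updates. COLT, 2022.
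- S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.
- T. Tsuchiya, S. Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. NeurIPS, 2024.
- T. van Erven, P. Grünwald, N. Mehta, M. Reid, R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.
- T. van Erven, W. Koolen. MetaGrad: multiple learning rates in online learning. NIPS, 2016.
- V. Vovk. A game of prediction with expert advice. *JCSS*, 1998.
- G. Wang, S. Lu, L. Zhang. Adaptivity and optimality: a universal algorithm for online convex optimization. UAI, 2019.
- Y.-H. Yan, P. Zhao, Z.-H. Zhou. Universal online learning with gradient variations: a multi-layer online ensemble approach. NeurIPS, 2023.
- Y.-H. Yan, P. Zhao, Z.-H. Zhou. A simple and optimal approach for universal online learning with gradient variations. NeurIPS, 2024.
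- T. Yang, M. Mahdavi, R. Jin, S. Zhu. Regret bounded by gradual variation for online convex optimization. *Machine Learning*, 2014.
- W. Yang, M. Schliserman, P. Zhao, T. Koren, L. Zhang. Revisiting universal online convex optimization. arXiv:2612.49342, 2026.
- L. Zhang, G. Wang, J. Yi, T. Yang. A simple yet universal strategy for online convex optimization. ICML, 2022.
- P. Zhao, Y.-H. Yan, H. Yu, Z.-H. Zhou. Adaptivity and universality: problem-dependent universal regret for online convex optimization. arXiv:2511.19937, 2025.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Applications

Each application uses Algorithm 1 with its default setting. We write $\bar z=(c+u)/2$ and $\bar f_t=(f_t(c)+f_t(u))/2$, so that $f_t(\bar z)\le\bar f_t$.

### A.1 Gradient Variation and Small Losses: Proof of Corollary 1

Let $v_t$ be the $t$-th summand of $V_T$, with $v_1=v_{T+1}=0$, and put $\nu_t=v_t+v_{t+1}\le8$. Integrating subgradients along the segment from $u$ to $c$ gives
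$$\kappa_t(c,u)\le\nu_t\|c-u\|^2.\tag{A.1}$$
So (3.1) holds with $z=\bar z$ and $\varepsilon_t=\nu_t/B$. The sequence is $B$-regular for $B=1+\sqrt{2V_T/\Lambda}$.

For nonnegative losses, $\delta_t^2\le|\delta_t|\le2\bar f_t$. Let $x^\star$ attain $F_T$ and take $z=(1-2/B)\bar z+(2/B)x^\star$. Then (3.1) holds with $\varepsilon_t=2f_t(x^\star)/B$, so $B=2+\sqrt{2F_T/\Lambda}$ suffices. Theorem 1 gives both claims. ∎

### A.2 Uniformly Convex Losses

Suppose $f_t(\bar z)\le\bar f_t-\lambda\|c-u\|^r$ for all $c,u,t$, with unknown $\lambda>0$ and $r>2$. By (A.1), the midpoint satisfies (3.1) with
$$\varepsilon_t=\max_{s\ge0}\big(\nu_ts^2/B-\lambda s^r\big)=O_{\lambda,r}\big(\nu_tB^{-r/(r-2)}\big).$$
Theorem 1 therefore applies with $B=O_{\lambda,r}\big(1+(V_T/\Lambda)^{(r-2)/(2r-2)}\big)$. Here the two levels of adaptivity act together.

### A.3 Corrupted Sequences

Suppose that all but $k$ losses lie in $\mathcal F$. Apply Lemma 1 to the uncorrupted losses, obtaining $B_0$ and a substitute $z_0$. For $B\ge B_0$, take $z=(1-B_0/B)\bar z+(B_0/B)z_0$.

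Then (3.1) holds with $\varepsilon_t=\Lambda B_0^2/(BT)$ in uncorrupted rounds and $\varepsilon_t=2B_0/B$ in corrupted rounds. So Theorem 1 applies with $B=B_0+\sqrt{2kB_0/\Lambda}$.

### A.4 Stochastic Benchmarks

The proof of Lemma 1 uses only i.i.d. losses. Theorem 2 therefore remains true with $M$ replaced by the smaller quantity
$$\inf_{\text{learners}}\sup_Q\ \mathbb E\sum_{t=1}^T\Big(\mathbb E_{f\sim Q}f(x_t)-\min_u\mathbb E_{f\sim Q}f(u)\Big),$$
where the losses are drawn i.i.d. from a finitely supported distribution $Q$ on $\mathcal F$. Against an adversary, Algorithm 1 nearly attains the best stochastic rate of every class.

## B Proofs for Section 3

### B.1 Proof of Lemma 1

Put $M=\mathcal M_T(\mathcal F)$ and $b=24+1536M/\ln\Lambda$.

**Step 1: a variance bound.** Let $Q$ be a finitely supported distribution on $\mathcal F$, and let $x_Q$ minimize $\mathbb E_Qf$. Fix $u\in\mathcal X$. The variable $\Delta=f(u)-f(x_Q)\in[-1,1]$ has mean $\mu\ge0$ and variance $\sigma^2$. We claim that
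$$\sigma^2\le b\mu+b^2\Lambda/T.\tag{B.1}$$

Suppose not, and put $\theta_0=2/b$. For $|\theta|\le3\theta_0\le1/4$, define the distribution
$$Q_\theta(f)=Q(f)\big(1-\theta(\Delta-\mu)\big)\ge Q(f)/2 .$$
Let $R_\theta(x)=\mathbb E_{Q_\theta}[f(x)-f(x_Q)]$ and $\Phi(\theta)=\min_xR_\theta(x)$. Since $R_\theta$ is affine in $\theta$, the function $\Phi$ is concave. Also $\Phi\le0$, $\Phi(0)=0$, and
$$\Phi(\theta_0)\le\mu-\theta_0\sigma^2\le-\theta_0\sigma^2/2 .$$
Thus $\Phi$ is nondecreasing to the left of $0$, and has slope at most $-\sigma^2/2$ to the right of $\theta_0$.

Fix a learner. Let $E_t(\theta)=\mathbb E[R_\theta(x_t)]-\Phi(\theta)$ be its excess risk in round $t$ when the losses are i.i.d. from $Q_\theta$. Take $t\ge T/(64\Lambda)$ and $\eta=1/(4\sigma\sqrt t)$. Since $\sigma^2>b^2\Lambda/T$, we have $\eta\le\theta_0$.

For $|\theta|\le2\theta_0$,
$$\mathrm{KL}(Q_{\theta+\eta}\|Q_{\theta-\eta})\le\chi^2(Q_{\theta+\eta}\|Q_{\theta-\eta})\le8\eta^2\sigma^2=\frac1{2t}.$$
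By Pinsker's inequality, the two laws of the first $t-1$ losses are within total variation $1/2$. For every $x$ we have $R_{\theta+\eta}(x)+R_{\theta-\eta}(x)\ge2\Phi(\theta)$. Since excess risks are nonnegative, it follows that
$$E_t(\theta+\eta)+E_t(\theta-\eta)\ge\tfrac12\big[2\Phi(\theta)-\Phi(\theta+\eta)-\Phi(\theta-\eta)\big].$$

The integral of the bracket over $|\theta|\le2\theta_0$ equals
$$\int_0^\eta\big[\Phi(2\theta_0-s)-\Phi(2\theta_0+s)+\Phi(-2\theta_0+s)-\Phi(-2\theta_0-s)\big]ds\ge\int_0^\eta\sigma^2s\,ds=\frac1{32t}.$$
Hence $\int_{-3\theta_0}^{3\theta_0}E_t(\theta)\,d\theta\ge1/(128t)$.

Because $\sigma\le1$, we have $T/\Lambda>b^2$, so $\lceil T/(64\Lambda)\rceil\le T/\Lambda$. The sum of $1/t$ over the admissible $t$ is therefore at least $\ln\Lambda$. On the other hand, $\sum_tE_t(\theta)$ is at most the learner's worst-case expected regret. Taking the infimum over learners gives $6\theta_0M\ge(\ln\Lambda)/128$. This says $b\le1536M/\ln\Lambda$, a contradiction.

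**Step 2: one substitute for all losses.** By (B.1) and $\mu\le1$, we have $\mathbb E_Q\Delta^2\le2b\mu+b^2\Lambda/T$. Applying this to both $c$ and $u$ gives
$$\mathbb E_Q\big(f(c)-f(u)\big)^2\le8b\,\mathbb E_Q\Big[\frac{f(c)+f(u)}2-f(x_Q)\Big]+\frac{4b^2\Lambda}T .$$
With $B=8b$, every distribution $Q$ on $\{f_1,\dots,f_T\}$ therefore satisfies
$$\min_{z\in\mathcal X}\mathbb E_Q\Big[f(z)-\frac{f(c)+f(u)}2+\frac{(f(c)-f(u))^2}B\Big]\le\frac{\Lambda B}T .$$
The expectation is linear in $Q$, and continuous and convex in $z$. Both range over compact convex sets. The minimax theorem gives one $z$ that works for every $f_t$. ∎

### B.2 What the Winnings Control

Fix a stage and a point $u\in\mathcal X$, and let $a'_t=\langle g'_t,c_t-u\rangle$. Write $\sum^\circ$ for a sum over the main rounds of the stage, and define
$$W={\textstyle\sum^\circ} w_t,\quad U={\textstyle\sum^\circ} w_t^2,\quad S={\textstyle\sum^\circ} a_t,\quad A={\textstyle\sum^\circ} a_t^2,\quad A'={\textstyle\sum^\circ}(a'_t)^2,$$
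$$D_c={\textstyle\sum^\circ} D_t(c_t),\qquad D_u={\textstyle\sum^\circ} D_t(u),\qquad D=D_c+D_u .$$

**Lemma 3.** *There is an absolute constant $C_0$ such that $Y=W+C_0\beta\Lambda$ satisfies the following on every sample path.*

*(a) $0\le U\le6\beta Y$.*

*(b) $S\le Y/2+\sqrt{2YA/\beta}$.*

*(c) If the sequence is $B$-regular, then $A'\lesssim B(Y+D+\Lambda B)$.*

*Proof.* Let $\alpha_t^i=\langle g_t,P_t^i\omega_t^i\rangle$, so that $w_t=-\sum_i\alpha_t^i$. The features $(P_t^i)^\top g_t/\beta_i$ have norm at most $1$. Apply Lemma 5 to each bettor, separately on each epoch for bettor 2, and multiply by $\beta_i$. The regret terms add up to $O(\beta\Lambda+m\Lambda+d\Lambda)$, which is at most $C_0\beta\Lambda$. The bettors' own losses add up to
$${\textstyle\sum^\circ}\sum_i\Big(\alpha_t^i+\frac{(\alpha_t^i)^2}{2\beta_i}\Big)\ge-W+\frac U{6\beta}.$$

We use the following comparators, all of norm at most $1$. Put $\tilde u=(u,1)$.

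- Bettor 1 is compared with $\theta\tilde u/3$, where $\theta\in[0,2]$.
- Bettor 2 is compared with $0$ or with $v_t=z-(c_t+u)/2$, where $z$ is a substitute for $(c_t,u)$. This vector is constant on each epoch.
- Bettor 3 is compared with $0$ or with $-\tilde u\tilde u^\top/2$.

For all $\theta\in[0,2]$ and $\iota_2,\iota_3\in\{0,1\}$, we obtain
$$\frac U{6\beta}+\theta S-\frac{\theta^2A}{2\beta}-\iota_2{\textstyle\sum^\circ}\psi(\langle g_t,v_t\rangle)-\iota_3{\textstyle\sum^\circ}\psi(-a_ta'_t/4)\le Y.\tag{B.2}$$

Taking $\theta=\iota_2=\iota_3=0$ gives (a). Taking $\iota_2=\iota_3=0$ gives $S\le Y/\theta+\theta A/(2\beta)$ for $0<\theta\le2$. The choice $\theta=\min\{2,\sqrt{2\beta Y/A}\}$ gives (b), with limits in the degenerate cases.

For (c), write $\kappa_t=\kappa_t(c_t,u)$ and $\bar D_t=D_t(c_t)+D_t(u)$. By the definition of $D_t$, the inequality $D_t(z)\ge0$, and (3.1),
$$\langle g_t,v_t\rangle\le f_t(z)-\frac{f_t(c_t)+f_t(u)}2+\frac{\bar D_t}2\le-\frac{\kappa_t}B+\varepsilon_t+\frac{\bar D_t}2 .$$
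On $[-1,1]$ we have $\psi(s)\le s/2+[s]_+$. So (B.2) with $\iota_2=1$ and $\theta=\iota_3=0$ yields
$${\textstyle\sum^\circ}\kappa_t\le B\big(2Y+3\Lambda B+\tfrac32D\big).\tag{B.3}$$

Next, let $\Gamma(a,a')=\min\{a^2+a'^2,(a-a')^2\}$. Checking the two cases of the minimum shows that $aa'\ge a'^2/2-\Gamma(a,a')$. For $|a|\le1$, this gives
$$\psi(-aa'/4)\le-\frac{aa'}4+\frac{a'^2}{32}\le-\frac3{32}a'^2+\frac14\Gamma(a,a').\tag{B.4}$$

A main round $t$ contributes to $A'$, or to the last sum in (B.2), only if $t-1$ is a main round of the same epoch. In that case $a'_t=a_{t-1}$. With $\delta_t=f_t(c_t)-f_t(u)$, (3.3) gives $|a_t-\delta_t|\le\bar D_t$. The function $\Gamma$ is $4$-Lipschitz in each argument on $[-1,1]^2$, so
$$\Gamma(a_t,a_{t-1})\le\Gamma(\delta_t,\delta_{t-1})+4(\bar D_t+\bar D_{t-1})\le\kappa_t+\kappa_{t-1}+4(\bar D_t+\bar D_{t-1}).$$
Now (B.4) and (B.2), with $\iota_3=1$ and $\theta=\iota_2=0$, give
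$$\tfrac3{32}A'\le Y+\tfrac12{\textstyle\sum^\circ}\kappa_t+2D .$$
Combining this with (B.3) proves (c). ∎

### B.3 Sampling Error

Let $\widehat D_k$ and $\widehat G_k$ be the final values of the estimates in epoch $k$ of a stage, and let $c^{(k)}$ be that epoch's anchor.

**Lemma 4.** *With probability at least $1-1/T$, the following holds for every stage and every $u\in\mathcal X$. We have $A\lesssim A'+\Lambda$, and there is a number $0\le N\lesssim\sqrt{\Lambda(U+A+D+\Lambda)}$ such that*
$$q\sum_{t\in\text{stage}}\big(f_t(x_t)-f_t(u)\big)\le-W+S-D_u+\tfrac{3p}2(W+D_c)+N,\tag{B.5}$$
$$D_c\le\sum_k\widehat D_k+N,\tag{B.6}$$
$$\sum_k\big[\widehat D_k+\langle\widehat G_k,u-c^{(k)}\rangle\big]_+\le D_u+2N.\tag{B.7}$$
*The hidden constants do not depend on $C_1$.*

*Proof.* In round $t$, condition on the past and on $f_t$, so that only $s_t$ is random. Let $e_t=\mathbf 1\{s_t=0\}$, and put
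$$\rho_t=f_t(\hat x_t)-f_t(u),\qquad\pi_t=f_t(c_t)-f_t(\hat x_t),\qquad\delta_t=f_t(c_t)-f_t(u),$$
$$Z_t=w_t^2+a_t^2+D_t(c_t)+D_t(u).$$
By (3.3) and $D_t\le9$, we have $\rho_t^2+\pi_t^2+\delta_t^2\lesssim Z_t$.

Let $\phi_t(s)=\langle\nabla f_t(\hat x_t+s(c_t-\hat x_t)),c_t-\hat x_t\rangle$. This function is nondecreasing, and its integral over $[0,1]$ is $\pi_t$. By (3.2), $\phi_t(0)\ge w_t$. Thus $\phi_t-w_t$ takes values in $[0,8]$ and has integral $D_t(c_t)$. It follows that $\int_0^1\phi_t^2\le2w_t^2+16D_t(c_t)\lesssim Z_t$.

**Concentration.** Consider the martingale differences
$$\begin{aligned}
X_t^1&=q(\rho_t+s_t\pi_t)-e_t\big(\rho_t+\tfrac{3p}2\pi_t\big),&X_t^4&=(q-e_t)Z_t,\\
X_t^2&=\tfrac qp\mathbf 1\{0<s_t<1\}\phi_t(s_t)-e_t\pi_t,&X_t^5&=(q-e_t)(a'_t)^2,\\
X_t^3&=\big(e_t-\tfrac qp\mathbf 1\{s_t=1\}\big)\delta_t .
\end{aligned}$$
They are bounded by an absolute constant $C$. The first four have conditional variance $O(Z_t)$, and the fifth has conditional variance at most $(a'_t)^2$. These variables and their variance bounds are $O(1)$-Lipschitz in $u$.

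For a stage index $j$ and a set $J\subseteq\{1,\dots,m\}$, whether round $t$ lies in stage $j$ and in an epoch from $J$ is determined before $s_t$ is drawn. Apply Lemma 6 to $\pm X^i$ restricted to those rounds. Take a union bound over $i$, the sign, $j\le T$, $J$, a $1/T$-net of $\mathcal X$ with at most $(3T)^d$ points, and $\lambda\in\{2^{-l}/C:0\le l\le\log_2T\}$. There are $e^{O(\Lambda)}$ choices, and passing from the net to all $u$ costs $O(1)$.

Optimizing $\lambda$ shows that, with probability at least $1-1/T$, every such restricted sum satisfies
$$\Big|\sum X_t^i\Big|\lesssim\sqrt{\Lambda\Big(\sum_{t\in\text{stage}}Z_t+\Lambda\Big)}\qquad(i\le4).$$
The same holds for $i=5$ with $(a'_t)^2$ in place of $Z_t$.

The bound for $X^4$ implies $\sum_{t\in\text{stage}}Z_t\lesssim U+A+D+\Lambda$. So all restricted sums of $X^1,X^2,X^3$ are bounded in absolute value by a number $N$ of the stated size.

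The bound for $X^5$ implies $\sum_{t\in\text{stage}}(a'_t)^2\lesssim A'+\Lambda$. Every main round $t$ that does not end an epoch has $a'_{t+1}=a_t$, so this sum is at least $A-m$. Hence $A\lesssim A'+\Lambda$.

**The three inequalities.** Convexity gives $f_t(x_t)-f_t(u)\le\rho_t+s_t\pi_t$. With (3.3) and the bound for $X^1$, this proves (B.5).

The increment of $\widehat D$ in round $t$ equals $e_tD_t(c_t)+X_t^2$. This proves (B.6).

Since $\langle\nabla f_t(c_t),u-c_t\rangle\le-\delta_t$, the increment of $\langle\widehat G,u-c_t\rangle$ is at most
$$-\tfrac qp\mathbf 1\{s_t=1\}\delta_t+e_ta_t=X_t^3+e_t\big(D_t(u)-D_t(c_t)\big).$$
The two increments therefore sum to at most $e_tD_t(u)+X_t^2+X_t^3$. Sum this over the set $J$ of epochs whose term in (B.7) is positive, and use $D_t(u)\ge0$. This proves (B.7). ∎

### B.4 Proof of Lemma 2

Work on the event of Lemma 4, and fix a stage and a point $u$. The stopping rules give $W\le H+7$ and $\widehat D_k\le\tau+1/p\le2\tau$. Since $H=C_1m\beta$, for large $C_1$ we have
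$$0\le Y\le2H,\qquad D_c\le2H+N.\tag{B.8}$$

**A complete stage has large winnings or a large comparator gap.** We show that a complete stage satisfies
$$Y+D_u\ge H/10-2N.\tag{B.9}$$
This is clear if $W\ge H$. Otherwise the stage has $m$ complete epochs.

Each function added to $h$ is convex and nonnegative, and is at least $1$ on a closed halfspace containing the anchor. By Lemma 7, that halfspace has mass at least $1/3$. So each addition multiplies $\int_{\mathcal X}e^{-h}$ by at most $1-(1-e^{-1})/3\le e^{-1/5}$.

The final $h$ is $T$-Lipschitz, because $\sum_k\|\widehat G_k\|\le T/p$ and $\tau\ge1/p$. Integrating over $(1-1/T)u+\mathcal X/T\subseteq\mathcal X$ gives
$$T^{-d}e^{-h(u)-1}\le\frac1{\mathrm{vol}(\mathcal X)}\int_{\mathcal X}e^{-h}\le e^{-m/5}.$$
Hence $h(u)\ge m/5-\Lambda-1\ge m/10$. Every $\widehat D_k$ is at least $\tau$, so (B.7) gives $\tau h(u)\le D_u+2N$. This proves (B.9).

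**The regret of the stage.** Substitute Lemma 3(b), (B.8) and $W=Y-C_0\beta\Lambda$ into (B.5):
$$q\sum_{t\in\text{stage}}\big(f_t(x_t)-f_t(u)\big)\le-\frac Y2-D_u+6pH+C_0\beta\Lambda+\sqrt{2YA/\beta}+2N .$$
Put $\mathcal E=C_0\beta\Lambda+\sqrt{2YA/\beta}+3N$. By (B.9) and $Y,D_u\ge0$, the right side is at most
$$-\frac H{20}\mathbf 1\{\text{complete}\}+6pH+\mathcal E-\frac{D_u}2.\tag{B.10}$$

**The error term.** Let $R=H+D_u+\Lambda B+\mathcal E$. In this paragraph, hidden constants do not depend on $C_1$. By (B.8), $Y+D\lesssim R$. Lemmas 3 and 4 then give
$$U\lesssim\beta R,\qquad A\lesssim BR,\qquad N\lesssim\sqrt{\Lambda(\beta+B)R}.$$
Also $Y/\beta\lesssim C_1\Lambda$ and $\beta\Lambda\le R$. Consequently
$$\mathcal E\lesssim\sqrt{(\Lambda\beta+C_1\Lambda B)\,R}.$$
By the AM–GM inequality, $\mathcal E\le\frac p4R+O(\Lambda\beta+C_1\Lambda B)$. Moving the term $\frac p4\mathcal E$ to the left gives
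$$\mathcal E\le\frac p2(H+D_u)+C'(\Lambda\beta+C_1\Lambda B),$$
where $C'$ does not depend on $C_1$.

Choose $C_1$ large enough that $C'\Lambda\beta\le pH/2$. Then $\mathcal E\le pH+D_u/2+C'C_1\Lambda B$. Substituting into (B.10) finishes the proof. ∎

### B.5 Proofs of Theorems 1 and 2

Number the stages $0,\dots,J$. Stage $j$ has $H_j=2^jC_1m\beta_0$, and every stage before the last is complete. Sum Lemma 2 over the stages, with $u$ a minimizer of the total loss. For $j<J$, charge the term $7pH_{j+1}=14pH_j\le H_j/40$ to stage $j$. This gives
$$q\,\mathrm{Reg}_T\le7pH_0+C\Lambda B+\sum_{j<J}\Big(C\Lambda B-\frac{H_j}{40}\Big).$$
Only $O(\ln(2+B/\beta_0))$ terms of the sum are positive, and $H_0\lesssim\Lambda\beta_0$. This proves Theorem 1.

Theorem 2 follows by substituting the value of $B$ from Lemma 1. In part (b) we have $B\lesssim\beta_0$, so the logarithm is bounded. ∎

## C Proof for Section 4

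This appendix proves Theorem 3. We work on $[-1,1]^d$ with subgradients of norm at most $1/(2\sqrt d)$, which gives Assumption 1 after rescaling the domain. Notation is local to this appendix.

### C.1 The Classes

Set
$$K=\lfloor\zeta\log_4T\rfloor,\quad r=dK,\quad n=\lfloor T/r\rfloor,\quad b=\frac{T^\gamma}{\ln r},\quad a=\frac b{4\sqrt n},\quad\lambda=\frac1{12d}.$$
For signs $\theta=(\theta_{i,k})$, with $1\le i\le d$ and $0\le k<K$, define
$$c_{i,0}=0,\qquad c_{i,k+1}=c_{i,k}+\tfrac34\theta_{i,k}4^{-k},\qquad u_i=c_{i,K}.$$
The intervals $J_{i,k}=[c_{i,k}-4^{-k},c_{i,k}+4^{-k}]$ are nested and contain $u_i$. Moreover,
$$\theta_{i,k}\,4^k(u_i-c_{i,k})\in[1/2,1].\tag{C.1}$$

Let $\chi(s)=s+s^2$. The class $\mathcal F_\theta$ consists of the zero function and, for each $(i,k)$ and $\xi=\pm1$, the function
$$f_{i,k,\xi}(x)=\Big(-\xi as+\frac{a^2s^2}b\Big)+\lambda\chi\big(\mathrm{dist}(x_i,J_{i,k})\big)+\lambda\sum_{l<i}\chi(|x_l-u_l|),$$
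where $s=4^k(x_i-c_{i,k})$. We call the first term the *signal* and the others the *penalties*. All terms are convex.

Put $G_0=3a4^K$. Since $d,K,4^K\le T^\zeta$, for large $T$ we have
$$G_0/\lambda\le18\,T^{\gamma-1/2+3\zeta}\le T^{-\zeta}.$$
In particular $|as|\le1\le b$, so the signal has slope at most $3a4^k\le G_0$ in absolute value. Every partial derivative is at most $G_0+5\lambda\le6\lambda$ in absolute value. This gives the required bound on the subgradients.

### C.2 A Learner Who Does Not Know the Class

Run the phases $(i,k)$ in lexicographic order, each for $n$ rounds, and use the zero function in the remaining rounds. In phase $(i,k)$, play $f_{i,k,\xi_t}$ with independent uniform signs $\xi_t$. Let $\theta_{i,k}$ be the sign of their sum, with ties broken arbitrarily. This is well defined because the losses of a phase depend only on earlier entries of $\theta$.

In every round, the learner's expected loss is nonnegative. At $u$, all penalties vanish. A sum of $n$ uniform signs has expected absolute value at least $\sqrt{n/2}$ (Szarek, 1976). By (C.1), the expected loss of $u$ in one phase is therefore at most
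$$-\frac a2\sqrt{\frac n2}+\frac{na^2}b=-\frac b{8\sqrt2}+\frac b{16}\le-\frac b{40}.$$
The expected regret is at least $rb/40$. Since $r=\Theta_\gamma(\Lambda)$, some fixed sequence gives the claimed lower bound.

### C.3 A Learner Who Knows the Class

It remains to show that $\mathcal M_T(\mathcal F_\theta)=O_\gamma(b\ln r)$. The losses are sums of functions of single coordinates, so we treat each coordinate separately.

**Few coordinates prefer to deviate from $u$.** Fix any sequence from $\mathcal F_\theta$. Let $N_i$ count its losses with first index $i$, and let $N_{>i}=\sum_{l>i}N_l$. The total loss $L_i$ of coordinate $i$ satisfies
$$L_i(x)-L_i(u_i)\ge(\lambda N_{>i}-G_0N_i)\,|x-u_i|.$$
So $u_i$ minimizes $L_i$ unless $N_i>T^\zeta N_{>i}$. The counts of these exceptional coordinates lie in $[1,T]$ and decrease by a factor $T^\zeta$ from one to the next. There are therefore at most $1+1/\zeta$ of them.

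**Regret within a cell.** Split $[-1,1]$ at $u_i$ and at the endpoints of the intervals $J_{i,k}$. This gives at most $2K$ cells. Fix a cell $I$, and let $k^*$ be the largest $k$ with $I\subseteq J_{i,k}$. On $I$, every nonzero loss $\varphi$ of coordinate $i$ is a quadratic of one of two kinds.

1. It is a signal alone, of level $k\le k^*$. Then $\varphi''=2a^216^k/b$ and $(\varphi')^2\le\frac92b\,\varphi''$.
2. It includes an active penalty. Then $\varphi''\ge2\lambda$ and $|\varphi'|\le6\lambda$.

Run projected gradient descent on $I$ with step sizes $1/H_t$, where $H_0=16^{k^*}b$ and $H_t=H_0+\sum_{t'\le t}\varphi_{t'}''$. The standard telescoping bound (Bartlett et al., 2007) gives regret on $I$ at most
$$\frac{H_0|I|^2}2+\sum_t\frac{\varphi_t'(x_t)^2}{2H_t}\le2b+\frac94b\ln\Big(1+\frac{2Ta^2}{b^2}\Big)+9\lambda(1+\ln T).$$
The last two terms bound the contributions of the two kinds. Since $2Ta^2/b^2\le r/4$ and $b\ge\ln T$ for large $T$, this regret is $O(b\ln r)$.

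**Combining the cells.** Each $\varphi$ is convex and satisfies $(\varphi')^2\le5b\,\varphi''$ on every cell. Hence $e^{-\varphi/(5b)}$ is concave on $[-1,1]$. The exponentially weighted average with rate $1/(5b)$ therefore has regret at most $5b\ln(1/\pi)$ against an expert of prior weight $\pi$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

Give weight $1-1/(2d)$ to the constant prediction $u_i$, and divide the rest equally among the cell learners. The regret of a coordinate is then at most $5b/d$ if $u_i$ is optimal, and $O(b\ln r)$ in any case. Summing over coordinates gives
$$\mathcal M_T(\mathcal F_\theta)\le5b+(1+1/\zeta)\,O(b\ln r)=O_\gamma(T^\gamma).\qquad∎$$

## D Supporting Lemmas

The first lemma is the standard analysis of ridge regression (cf. Hazan et al., 2007).

**Lemma 5.** *Let $\xi_1,\dots,\xi_n\in\mathbb R^k$ have norm at most $1$, with $n\le T$. Put $\Psi_t(\omega)=\frac12\|\omega\|^2+\sum_{r\le t}\psi(\langle\xi_r,\omega\rangle)$, and let $\omega_t$ minimize $\Psi_{t-1}$ on the unit ball. For every $\omega$ in that ball,*
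$$\sum_{t=1}^n\psi(\langle\xi_t,\omega_t\rangle)\le\sum_{t=1}^n\psi(\langle\xi_t,\omega\rangle)+\tfrac12+2k\ln(1+T).$$

*Proof.* The quadratic $\Psi_t$ has Hessian $\Sigma_t=I+\sum_{r\le t}\xi_r\xi_r^\top$. First-order optimality of $\omega_t$ gives, on the ball,
$$\Psi_t(\omega)\ge\Psi_t(\omega_t)+(1+\langle\xi_t,\omega_t\rangle)\langle\xi_t,\omega-\omega_t\rangle+\tfrac12(\omega-\omega_t)^\top\Sigma_t(\omega-\omega_t).$$
Minimizing the right side over $\mathbb R^k$ yields
$$\min\Psi_t\ge\min\Psi_{t-1}+\psi(\langle\xi_t,\omega_t\rangle)-2\,\xi_t^\top\Sigma_t^{-1}\xi_t .$$
Sum over $t$, using $\xi_t^\top\Sigma_t^{-1}\xi_t\le\ln(\det\Sigma_t/\det\Sigma_{t-1})$ and $\det\Sigma_n\le(1+T)^k$. ∎

**Lemma 6** (Freedman, 1975). *Let $X_1,\dots,X_T$ be martingale differences with $|X_t|\le C$ and conditional variances $\sigma_t^2$. For fixed $0<\lambda\le1/C$ and $x>0$,*
$$\Pr\Big[\sum_tX_t>\lambda\sum_t\sigma_t^2+\frac x\lambda\Big]\le e^{-x}.$$

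*Proof.* Since $e^s\le1+s+s^2$ for $|s|\le1$, the process $\exp\big(\lambda\sum_{r\le t}X_r-\lambda^2\sum_{r\le t}\sigma_r^2\big)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma 7** (Grünbaum's inequality for log-concave densities; Lovász and Vempala, 2007). *Under a log-concave probability density on $\mathbb R^d$, every closed halfspace containing the mean has probability at least $1/e$.*
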